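\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Convergence for First-Order Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training uses projected gradient ascent to find a small input perturbation with large loss. Deng, He, Huang and Su showed that, for a randomly initialized two-layer softplus network, this method with learning rate $\eta$ comes within $O(\eta^{1/2})$ of a local maximum on the constraint sphere in $O(\eta^{-2})$ iterations. We give a short, self-contained proof. A single contraction inequality, valid on the whole ball, replaces the case analysis of the trajectory. A power series and a second moment replace the chaining argument for the network. The proof also gives more: the local maximum is unique, convergence to it is geometric from every starting point and for every learning rate, and the width need not grow with the dimension.
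\end{abstract}

\section{Introduction}
A small change to the input of a neural network can change its prediction \cite{szegedy,goodfellow}. Adversarial training \cite{madry} responds by minimizing, over the weights, the largest loss that a perturbation of size $\varepsilon$ can cause. For each example $(x,y)$ it must therefore solve a non-concave problem, which for the quadratic loss and the Euclidean norm reads
\[
\max_{\|\delta\|\le\varepsilon}\ \big(y-f(x+\delta)\big)^2 .
\]
The usual solver is projected gradient ascent. Deng, He, Huang and Su \cite{deng} analyzed it for a two-layer network $f$ at initialization, and showed that it gets close to a local maximum in polynomially many steps.

Their argument follows the trajectory through the interior of the ball, along the sphere, past the wrong critical points and into a neighborhood of a right one. Each region has its own estimates. These rest on uniform control of the gradient, the Hessian and the Lipschitz constant of the Hessian, obtained from chaining and a multivariate Berry--Esseen theorem. This suggests two questions.

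\medskip
\noindent\textbf{Question 1.} \textit{Can one inequality describe the entire trajectory?}

\smallskip
\noindent\textbf{Question 2.} \textit{Can the network be controlled on the whole ball without nets or chaining?}

\subsection{Our contributions}
The answer to both questions is yes. We obtain the following result, which contains the main theorem of \cite{deng}.

\begin{theorem}[\textbf{Informal}]
If $\varepsilon\le10^{-3}(\log m)^{-2}$, where $m$ is the width, then with high probability the loss has exactly one local maximum on the ball. Projected gradient ascent converges to it geometrically, and stays on the sphere after an explicit number of steps.
\end{theorem}

The proof has three lemmas, against thirteen for the theorem and its corollary in \cite{deng}. It uses no tangent spaces, Lagrangian Hessians, saddle point analysis or approximation of the projection. About the network it needs only two facts: the gradient is not too small at the center of the ball, and the Hessian is not too large on the ball. Section~\ref{sec:main} states the result, Section~\ref{sec:sketch} states the lemmas, and Appendix~\ref{app} proves everything in full. No result of \cite{deng} is used.

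\subsection{Related work}
\noindent\textbf{Adversaries of random networks}\quad The problem and the theorem are due to \cite{deng}, and we know of no other proof in the literature. Daniely and Schacham \cite{daniely}, Bubeck, Cherapanamjeri, Gidel and Tachet des Combes \cite{bubeck}, and Montanari and Wu \cite{montanari} show that gradient methods flip the sign of a random network, which is a different question from convergence to a maximizer. Our lower bound on the gradient uses the Gaussian conditioning argument of \cite{bubeck}. The uniform estimate proved there uses a net and bounds the oscillation of the gradient. We need its Lipschitz constant, at all widths.

\smallskip
\noindent\textbf{Optimization over curved sets}\quad It is an old idea that curvature of the constraint, together with a non-vanishing gradient, can stand in for strong convexity of the objective. See Levitin and Polyak \cite{levitin}, Polyak \cite{polyak} for non-convex problems on small balls, and Balashov, Polyak and Tremba \cite{bpt}. Balashov and Golubev \cite{bg} study the contraction property of projections onto strongly convex sets, and Veliov and Vuong \cite{veliov} prove linear convergence of gradient projection on such sets for non-convex objectives. Lemma~\ref{lem:contract} is a form of this known principle for a ball. We prove it directly and claim no novelty for it. In adversarial training, Mehouachi and Jabari \cite{mehouachi} use a contraction argument for a different, normalized iteration, with the ratio of curvature to gradient assumed small.

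\smallskip
\noindent\textbf{Power series and kernels}\quad Shalev-Shwartz, Shamir and Sridharan \cite{sss} write a power series in $\ip{w}{x}$ as a linear function of the tensor powers of $x$. Bounding a linear function with random signs by its second moment is the standard Rademacher estimate for kernel classes \cite{bm}. Lemma~\ref{lem:hess} applies these two devices to the input Hessian. Our contribution is this estimate, and the reduction of the theorem of \cite{deng} to the three lemmas.

\section{Preliminaries}
\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Tensors carry the entrywise inner product, with norm $\|\cdot\|_F$. The closed ball of radius $\varepsilon>0$ about $0\in\bR^d$ is $\bB$, ``the sphere'' is its boundary, and $\cP$ is the Euclidean projection onto $\bB$. Local extrema are always relative to $\bB$. Logarithms are natural.

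\paragraph{Setup}
The model is that of \cite{deng}. Fix any $x\in\bR^d$, and let
\[
f(z)=\sum_{r=1}^m a_r\,\sigma(\ip{w_r}{z}),\qquad \sigma(u)=\log(1+e^u).
\]
We assume the following.
\begin{enumerate}
\item The $w_r$ are independent with law $\cN(0,I/d)$.
\item The $a_r$ are uniform on $\{\pm m^{-1/2}\}$, independent of each other and of the $w_r$.
\item For a constant $\cL>0$, the label satisfies $|y-f(x+\delta)|>\cL$ for all $\delta\in\bB$.
\end{enumerate}
Decreasing $\cL$ if necessary, we take $\cL\le1$. The paper \cite{deng} also assumes an upper bound on $|y-f|$ and a uniformly random starting point. We need neither. As there, we change sign and study projected gradient descent (PGD):
\begin{equation}\label{eq:pgd}
L(\delta)=-\big(y-f(x+\delta)\big)^2,\qquad \delta_{t+1}=\cP\big[\delta_t-\eta\nabla L(\delta_t)\big].
\end{equation}

\paragraph{A standard inequality}
We use the bounded differences inequality \cite{mcdiarmid} once. If $K$ is a function of $m$ independent variables, and changing one of them changes $K$ by at most $b$, then for $u>0$
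\begin{equation}\label{eq:mcd}
\bP(K\ge\bE K+u)\le \exp\big(-2u^2/(mb^2)\big).
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Let $m\ge3$ and $\varepsilon\le\varepsilon_{\max}(m):=10^{-3}(\log m)^{-2}$. Outside a set of weights of probability at most
\[
\frac6m+(\log m)^{-(d-1)/2}\quad\text{if }d\ge2,\qquad\qquad O\big((\log m)^{-1/2}\big)\quad\text{if }d=1,
\]
the following holds for every $y$ satisfying Assumption 3, every $\eta>0$ and every $\delta_0\in\bB$. The loss $L$ has exactly one local minimum $\delta^*$, it lies on the sphere, and
\begin{equation}\label{eq:rate}
\|\delta_t-\delta^*\|\le2\varepsilon\, e^{-t/N}\quad\text{for all }t\ge0,\qquad\text{where } N=2+\frac1{\cL\eta}.
\end{equation}
For every $t\ge0$ with $t>N\log\frac1{\cL\eta}$, the point $\delta_{t+1}$ lies on the sphere and $\|\delta_{t+1}-\delta^*\|\le\eta$.
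\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{deng} assumes $m=\Omega(d^{5/2})$, $\varepsilon<\Theta((\log m)^{-2})$ and $\eta<\min\{\Theta((\log m)^{-2}),\varepsilon^2\}$. It asserts that, with high probability, $O(\eta^{-2})$ iterations give a point on the sphere within $O(\eta^{1/2})$ of a local minimum. In that range Theorem~\ref{thm:main} gives distance $\eta\le\eta^{1/2}$ after $O(\eta^{-1}\log\eta^{-1})$ iterations, with a constant depending only on $\cL$. The failure probability tends to $0$ as $m\to\infty$, uniformly in $d$ and $x$. So the original theorem follows in full.
\end{remark}

\begin{corollary}[\textbf{Shrinking learning rate}]\label{cor:shrink}
On the event of Theorem~\ref{thm:main}, run PGD from any point of $\bB$ with learning rates $\eta_t\in(0,\eta]$. Put $D_t=\|\delta_t-\delta^*\|^2$ and $\beta=2\cL/(1+2\cL\eta)$. Then
\[
D_t\le D_0\prod_{i<t}\Big(1-\frac{\beta\eta_i}2\Big).
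\]
In particular, $D_t\to0$ if $\sum_t\eta_t=\infty$, and $D_t\le(D_0/\eta_0)\,\eta_t$ if $\eta_0\prod_{i<t}(1-\beta\eta_i/2)\le\eta_t$.
\end{corollary}

Since the starting point is arbitrary, the schedule may begin at any time, as in Corollary 3.1 of \cite{deng}.

\subsection{Our interpretation}
A gradient step can pull two points apart, at a rate set by the Hessian. Pressing them against the sphere brings them together, at a rate set by the gradient divided by $\varepsilon$. On a small ball the second effect is the stronger. The optimum is always pressed against the sphere, so the distance to it shrinks at every step, wherever the current iterate is. The trajectory therefore need not be split into phases.

\section{Proof Sketch}\label{sec:sketch}
Put $F(\delta)=|y-f(x+\delta)|$, so that $L=-F^2$. A step of \eqref{eq:pgd} is a projected ascent step for $F$ with step size $2\eta F(\delta_t)$. By Assumption 3, $F$ has the same derivatives as $f$, up to one fixed sign. The following deterministic lemma allows any step size, so it applies directly.

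\begin{lemma}[\textbf{Contraction}]\label{lem:contract}
Let $\mu>0$ and let $F$ be $C^2$ near $\bB$, with $\|\nabla^2F\|\le\mu$ and $\|\nabla F\|\ge4\mu\varepsilon$ on $\bB$. Every local maximum $\delta^*$ of $F$ lies on the sphere, and for all $\delta\in\bB$ and $h>0$,
\[
\big\|\cP[\delta+h\nabla F(\delta)]-\delta^*\big\|\le\frac{1+h\mu}{1+2h\mu}\,\|\delta-\delta^*\|.
\]
\end{lemma}

It remains to check the two hypotheses. For $m\ge3$ define $R>0$ and $M$ by
\[
R^2=2+\frac{8\log m}d,\qquad M=2R^2\sqrt{\log m},\qquad\text{so that}\quad 1\le R\le M\le20(\log m)^{3/2}.
\]

\begin{lemma}[\textbf{Hessian on the ball}]\label{lem:hess}
If $\varepsilon R\le1/2$, then with probability at least $1-2/m$ we have $\|\nabla^2f(x+\delta)\|\le M$ for all $\delta\in\bB$.
\end{lemma}

This is the only estimate that must be uniform in $\delta$. We expand the Hessian in powers of $\delta$. The coefficients do not depend on $\delta$, and each is a sum with independent signs whose second moment can be written down. The supremum over the ball then costs only a geometric series.

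\begin{lemma}[\textbf{Gradient at the center}]\label{lem:grad}
For $\tau>0$, the probability that $\|\nabla f(x)\|<\tau$ is at most $4/m+(10\tau)^{d-1}$ if $d\ge2$, and is $O(\tau+m^{-1/2})$ if $d=1$.
\end{lemma}

The point is that, given the preactivations, the part of the gradient orthogonal to $x$ is exactly Gaussian.

The three lemmas give \eqref{eq:rate}. A step that ends inside the ball is an unprojected gradient step, so its length is bounded below. A convergent sequence can take only finitely many such steps, and hence the iterates end up on the sphere.

\section{Implications and Extensions}
Both observations below refer to the proof in Appendix~\ref{app:main}.

\subsection{Scale, Landscape and Convergence}
Deng et al.\ argue that a smaller $\varepsilon$ gives a more regular landscape and faster convergence. Theorem~\ref{thm:main} shows that the local minimum is unique throughout its range of $\varepsilon$ (compare their Theorem 5.1). The speed can be quantified as well. Let $d\ge2$ and $\varepsilon\le1/(100M)$, and run the proof with $\mu=1/(100\varepsilon)\ge M$ and $\tau=5\mu\varepsilon=1/20$. Then $h_t\mu\ge\cL\eta/(50\varepsilon)$. So, with probability at least $1-6/m-2^{1-d}$, inequality \eqref{eq:rate} holds with
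\[
N=2+\frac{50\,\varepsilon}{\cL\eta}.
\]
When $\log m=O(d)$, this allows radii of order $(\log m)^{-1/2}$.

\subsection{General losses}
Let $L(\delta)=-\ell(y,f(x+\delta))$, where $\ell$ is $C^1$ in its second argument and $|\partial_f\ell(y,f(x+\delta))|>\cL$ on $\bB$. This derivative has a constant sign $s$ on $\bB$. Take $F(\delta)=sf(x+\delta)$. The local minima of $L$ are the local maxima of $F$, and PGD is projected ascent for $F$ with step sizes $h_t=\eta|\partial_f\ell|\ge\cL\eta$. The proof uses nothing else about the loss, so Theorem~\ref{thm:main} holds unchanged. No bound on the second derivative of $\ell$ is needed.

\section{Conclusions and Future Work}
At initialization, convergence of the first-order adversary follows from one contraction inequality and two short estimates on the network. We have not optimized the dependence of the Hessian bound on $d$, and the estimates of \cite{bubeck} suggest that much larger radii are admissible in high dimension. Lemma~\ref{lem:contract} does not require random weights, so it is also natural to ask how long its hypotheses survive during training.

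\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:contract}}
At a local maximum, $\ip{\nabla F(\delta^*)}{z-\delta^*}\le0$ for all $z\in\bB$. So $\delta^*$ maximizes a nonzero linear function on $\bB$, which forces
\[
\|\delta^*\|=\varepsilon,\qquad\nabla F(\delta^*)=\lambda\delta^*,\qquad\lambda=\|\nabla F(\delta^*)\|/\varepsilon\ge4\mu .
\]
Put $z=\delta+h\nabla F(\delta)$, $u=\delta-\delta^*$ and $v=\cP z-\delta^*$. From $\|\delta^*+v\|\le\|\delta^*\|$ we get $\ip{\delta^*}{v}\le-\|v\|^2/2$. Projection onto a convex set containing $\delta^*$ satisfies $\ip{z-\cP z}{\cP z-\delta^*}\ge0$. Therefore
\begin{align*}
\|v\|^2\le\ip{z-\delta^*}{v}
&=\big\langle u+h(\nabla F(\delta)-\nabla F(\delta^*)),\,v\big\rangle+h\lambda\ip{\delta^*}{v}\\
&\le(1+h\mu)\|u\|\|v\|-2h\mu\|v\|^2 ,
\end{align*}
and so $(1+2h\mu)\|v\|\le(1+h\mu)\|u\|$. \qed

\subsection{Proof of Lemma \ref{lem:hess}}
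Since $\bE e^{d\|w_r\|^2/4}=2^{d/2}$, Markov's inequality gives $\bP(\|w_r\|>R)\le2^{d/2}e^{-dR^2/4}\le m^{-2}$. Thus all $\|w_r\|\le R$, except with probability at most $1/m$. Fix such $w_r$, so that only the signs are random, and let $K=\max_{\delta\in\bB}\|\nabla^2f(x+\delta)\|$.

On the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}\cosh z>0$, so $\sigma''(z)=1/(2+2\cosh z)$ is holomorphic there, with modulus at most $1/2$. Cauchy's estimate on a circle of radius $1$ gives
\[
\sigma''(\ip{w_r}{x}+u)=\sum_{k\ge0}c_{rk}u^k\quad\text{for }|u|\le1,\qquad|c_{rk}|\le\tfrac12 .
\]
Define the tensors $T_k=\sum_ra_rc_{rk}\,w_r^{\otimes(k+2)}$. For $\delta\in\bB$ we have $|\ip{w_r}{\delta}|\le1/2$, so for every unit vector $v$,
\[
v^T\nabla^2f(x+\delta)\,v=\sum_ra_r\ip{w_r}{v}^2\sum_kc_{rk}\ip{w_r}{\delta}^k=\sum_k\ip{T_k}{v\otimes v\otimes\delta^{\otimes k}}.
\]
By Cauchy--Schwarz, $K\le\sum_k\varepsilon^k\|T_k\|_F$. The signs are independent and centered, so
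\[
\bE\|T_k\|_F^2=\frac1m\sum_rc_{rk}^2\|w_r\|^{2k+4}\le\frac{R^{2k+4}}4,
\qquad\text{and hence}\qquad
\bE K\le\frac{R^2}2\sum_k(\varepsilon R)^k\le R^2 .
\]
As $|\sigma''|\le1/2$, flipping one sign changes each Hessian in operator norm, and hence $K$, by at most $R^2/\sqrt m$. Inequality \eqref{eq:mcd} with $u=R^2\sqrt{\log m}$ gives $\bP(K>M)\le m^{-2}$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}
We have $\nabla f(x)=\sum_ra_rp_rw_r$, where the $p_r=\sigma'(\ip{w_r}{x})\in(0,1)$ are independent. They have mean $1/2$, because $\sigma'(u)+\sigma'(-u)=1$, and variance at most $1/4$. By Chebyshev's inequality, except with probability at most $4/m$,
\[
\rho:=\Big(\frac1m\sum_rp_r^2\Big)^{1/2}\ge\frac1m\sum_rp_r\ge\frac14 .
\]
Let $n=d-1\ge1$. Rotate so that $x$ is on the first axis, and condition on the $a_r$ and on the first coordinates of the $w_r$. This fixes the $p_r$. The last $n$ coordinates of $\nabla f(x)$ then equal $\rho Z/\sqrt d$ with $Z\sim\cN(0,I_n)$. If $\rho\ge1/4$ and $\|\nabla f(x)\|<\tau$, then $\|Z\|<4\tau\sqrt d\le s\sqrt n$, where $s=6\tau$. By Markov's inequality,
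\[
\bP(\|Z\|\le s\sqrt n)\le e^{n/2}\,\bE e^{-\|Z\|^2/(2s^2)}=e^{n/2}(1+s^{-2})^{-n/2}\le(\sqrt e\,s)^n\le(10\tau)^n .
\]

It remains to treat $d=1$, a case in which the corresponding probability bound of \cite{deng} is vacuous. Here $f'(x)=m^{-1/2}\sum_r\xi_r$ with i.i.d.\ centered $\xi_r=\sqrt m\,a_rp_rw_r$. We have $\bE|\xi_r|^3\le2$. Also $\nu^2:=\bE\xi_r^2\ge1/8$, because $p_r\ge1/2$ when $w_rx\ge0$. The scalar Berry--Esseen theorem \cite[Section XVI.5]{feller} says that the distribution function of such a normalized sum differs from that of $\cN(0,\nu^2)$ by at most $3\bE|\xi_1|^3/(\nu^3\sqrt m)$. So $\bP(|f'(x)|<\tau)=O(\tau+m^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:shrink}}\label{app:main}
Take $\mu=M$ and $\tau=5\mu\varepsilon$. The bound on $\varepsilon$ gives $10\tau\le(\log m)^{-1/2}$ and $\varepsilon R\le1/50$. By Lemmas \ref{lem:hess} and \ref{lem:grad}, outside a set of weights of the stated probability,
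\[
\max_{\delta\in\bB}\|\nabla^2f(x+\delta)\|\le\mu\qquad\text{and}\qquad\|\nabla f(x)\|\ge5\mu\varepsilon .
\]
This event does not involve $y$, $\eta$ or $\delta_0$. On it, $\|\nabla f(x+\delta)\|\ge4\mu\varepsilon$ for all $\delta\in\bB$.

By Assumption 3 and continuity, $y-f(x+\delta)$ has constant sign near $\bB$. So $F(\delta)=|y-f(x+\delta)|$ satisfies the hypotheses of Lemma~\ref{lem:contract}. The local minima of $L=-F^2$ are the local maxima of $F$. One exists by compactness. Let $\delta^*$ be any of them; by the lemma it lies on the sphere. The iteration \eqref{eq:pgd} reads
\[
\delta_{t+1}=\cP[\delta_t+h_t\nabla F(\delta_t)],\qquad h_t=2\eta F(\delta_t),
\]
and $h_t\mu\ge\cL\eta$. The function $\alpha\mapsto(1+\alpha)/(1+2\alpha)$ is decreasing, so Lemma~\ref{lem:contract} yields
\begin{equation}\label{eq:step}
\|\delta_{t+1}-\delta^*\|\le\Big(1-\frac{\cL\eta}{1+2\cL\eta}\Big)\|\delta_t-\delta^*\|=\Big(1-\frac1N\Big)\|\delta_t-\delta^*\| .
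\end{equation}
This proves \eqref{eq:rate}. It also proves uniqueness, since the same sequence converges to every local minimum.

If $\delta_{t+1}$ is not on the sphere, the projection did nothing at step $t$. Then, by \eqref{eq:rate},
\[
4\varepsilon\cL\eta\le h_t\|\nabla F(\delta_t)\|=\|\delta_{t+1}-\delta_t\|\le4\varepsilon e^{-t/N}.
\]
For $t>N\log\frac1{\cL\eta}$ we have $e^{-t/N}<\cL\eta$, so this is impossible. For such $t$, the point $\delta_{t+1}$ is therefore on the sphere, and $\|\delta_{t+1}-\delta^*\|\le2\varepsilon\cL\eta\le\eta$. This proves the theorem.

For the corollary, apply \eqref{eq:step} with $\eta_t$ in place of $\eta$. The factor lies in $(0,1)$ and is at most $1-\beta\eta_t/2$, so $D_{t+1}\le(1-\beta\eta_t/2)D_t$. \qed

\end{document}
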